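# Spectral Parsing Guarantees by Leaf Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short, self-contained proof of the tree recovery theorem of Parikh, Cohen and Xing (2014). The main step is one identity: when leaves are inserted in order, each insertion raises the cost of a tree by the mean distance from the new leaf to two paths between earlier leaves. This replaces the appeal to the consistency theory of minimum evolution. A single exponential moment then controls the kernel estimator, denominator included. The resulting sample bound does not involve the embedding dimension, and depends on the kernel mass $\nu$ through $1/\nu$ instead of $1/\nu^2$.

## 1 Introduction

Unsupervised parsers are usually trained by local search and seldom come with a guarantee of finding the right tree. Parikh, Cohen and Xing (2014), hereafter PCX, obtained such a guarantee by treating a parse as a latent tree. They estimate a spectral distance between word positions and return the tree of least estimated length. Their Theorem 1 bounds the number of sentences this requires.

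The only proof I know is theirs, and it has three parts. The distance is shown to be additive, following the log-determinant method (Steel, 1994; Anandkumar et al., 2011; Song et al., 2011). The minimality of the true tree is taken from Rzhetsky and Nei (1993). The estimation error is bounded in a supplement.

The second part is where the combinatorial difficulty lies. Rzhetsky and Nei treat ordinary least squares edge lengths, which weight the cross distances according to branch sizes (see Mihaescu and Pachter, 2008, Corollary 5.2). PCX use equal weights, so a more general theorem is needed. The closest work is that of Pardi and Gascuel (2012), who prove consistency for a broad family of edge formulas. The usual method in this literature is to decompose the distance into split metrics and analyze the cost of each split on an incorrect tree (Desper and Gascuel, 2004; Willson, 2005).

This note takes a shorter route. Order the leaves at random and represent each branch by its first leaf. The last leaf then affects only three edges, and its contribution is visibly at least its true one. No split decomposition or tree rearrangement is needed. The statistical part needs neither a union bound over matrix entries nor a separate event for the denominator. None of the lemmas of PCX is assumed, and beyond elementary probability and linear algebra only Weyl's inequalities are used.

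Several ingredients are borrowed. Desper and Gascuel (2002) use leaf insertion to search for short trees, and Semple and Steel (2004) write the balanced tree length as an average over cyclic orders. Lemma 1 is the additivity lemma of PCX, reproved by the standard determinant argument. The hyperbolic cosine method in Lemma 3 is that of Pinelis (1994), with the chord bound of Hoeffding (1963). The final perturbation step is standard. What I have not seen elsewhere is the proof of Lemma 2.

PCX leave their constants, their theoretical kernel and the definition of $\nu_{\boldsymbol x}(\gamma)$ to the supplement, of which only the opening was available to me. I therefore state these conventions explicitly in §3.4, for general nonnegative kernels. The comparison in §3.5 is with the theorem as printed in their main text.

## 2 Learning Setting and Model

This section fixes the notation and illustrates the main idea.

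### 2.1 Learning Setting

The data are $N$ independent, identically distributed sentences $(\boldsymbol w^{(i)},\boldsymbol x^{(i)})$. Each consists of a tag sequence and a word embedding in $\mathbb R^p$ for each position.

Fix a tag sequence $\boldsymbol x$ of length $\ell$. A *binary tree* is an undirected tree with labelled leaves whose internal nodes have degree three. The goal is to recover the true binary tree $T=u(\boldsymbol x)$, with leaves $1,\dots,\ell$, from a set $\mathcal U$ of binary trees that contains it. In PCX, $\mathcal U$ consists of the projective trees, and it contains $T$ when the given top bracket is correct. Here $\mathcal U$ is arbitrary. Assume $|\mathcal U|\ge2$, since otherwise there is nothing to prove.

Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Write $\sigma_r$ for the $r$th largest singular value. Weyl's inequalities (Horn and Johnson, 2013) state that $|\sigma_r(P)-\sigma_r(Q)|\le\|P-Q\|$, and that $\sigma_r(P)\ge\sigma_r(Q)$ whenever $P\succeq Q\succeq0$.

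### 2.2 Intuition

Suppose the true tree on four words is $12|34$, with a middle edge of length $\lambda$. There is only one tree on the first three words, so a candidate is determined by the edge that receives word 4. The cost will turn out to charge word 4 its mean distance to two paths through that edge.

If word 4 is placed beside word 3, these paths are 1–3 and 2–3. Both pass through its true point of attachment, so the charge is exact. If it is placed beside word 1, they are 1–3 and 1–2. The second is farther away by $\lambda$, so the candidate overpays by $\lambda/2$. No placement underpays.

### 2.3 A Conditional Latent Tree Model

Given $\boldsymbol x$, the leaves of $T$ carry the words $w_j\in\mathbb R^p$, and the internal nodes carry latent vectors in $\mathbb R^m$, where $m<p$. The tree is rooted at a latent node, and each other node $v$ is drawn from a distribution that depends only on its parent $\pi(v)$. Put
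$$M_v=\mathbb E[vv^\top\mid\boldsymbol x],\qquad \Sigma_{\boldsymbol x}(j,k)=\mathbb E[w_jw_k^\top\mid\boldsymbol x].$$

**Assumption 1 (as in PCX).** *For each non-root node, $\mathbb E[v\mid\pi(v),\boldsymbol x]=A_v\pi(v)$ with $A_v$ of rank $m$. For each latent node, $M_v$ has rank $m$.*

## 3 Spectral Learning Algorithm and Its Guarantees

This section describes the algorithm and states one lemma for each of its stages, followed by the theorem. The proofs are in §4.

### 3.1 Additive Tree Metrics

Let $d_{jk}$ be distances between leaves. To assign a length to an edge of a candidate tree $u$, choose two *representatives* at each end. At an internal endpoint, choose one leaf from each of the two branches leading away from the edge. At a leaf endpoint, use that leaf twice. With representatives $a,a'$ at one end and $g,g'$ at the other, set
$$F(a,a';g,g')=\tfrac14(d_{ag}+d_{ag'}+d_{a'g}+d_{a'g'})-\tfrac12(d_{aa'}+d_{gg'}).\tag{1}$$
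This covers both edge formulas of PCX (their Eqs. 3 and 4). As in their §3.1, average (1) over all choices of representatives. The *cost* $c(u)$ is the sum of these averages over the edges of $u$.

### 3.2 The Spectral Additive Metric

Let $\Lambda=\sigma_1\sigma_2\cdots\sigma_m$. The spectral distance is
$$d_{jk}=-\log\Lambda(\Sigma_{\boldsymbol x}(j,k))+\tfrac12\log\Lambda(\Sigma_{\boldsymbol x}(j,j))+\tfrac12\log\Lambda(\Sigma_{\boldsymbol x}(k,k)).\tag{2}$$

**Lemma 1.** *Under Assumption 1, $\sigma^*:=\min_{j,k}\sigma_m(\Sigma_{\boldsymbol x}(j,k))$ is positive, and the edges of $T$ have nonnegative lengths such that $d_{jk}$ is the length of the path from $j$ to $k$.*

### 3.3 Recovering the Minimal Latent Tree

**Lemma 2.** *If $d$ is the path length in a binary tree $T$ with nonnegative edge lengths, then $c(u)\ge c(T)$ for every binary tree $u$ on the same leaves.*

Consequently the gap
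$$\triangle=\min_{u\in\mathcal U,\ u\ne T}\frac{c(u)-c(T)}{8\ell}$$
is nonnegative. PCX print this difference in the opposite order. I read that as a sign slip, since it would measure the gap to the worst tree instead of the runner-up.

### 3.4 Estimation of $d$ from Sparse Data

Let $K_\gamma(j,k,j',k'\mid\boldsymbol x,\boldsymbol x')\ge0$ be a fixed kernel. For a target pair $(j,k)$, abbreviate $K^i_{j'k'}=K_\gamma(j,k,j',k'\mid\boldsymbol x,\boldsymbol x^{(i)})$, and let $W^i_{jk}=\sum_{j',k'}K^i_{j'k'}$ be the total weight of sentence $i$. The algorithm computes
$$\widehat\Sigma(j,k)=\frac{\sum_i\sum_{j',k'}K^i_{j'k'}\,w^{(i)}_{j'}(w^{(i)}_{k'})^\top}{\sum_iW^i_{jk}}.\tag{3}$$
It substitutes these matrices into (2) and (1) to obtain $\hat d$ and $\hat c$, and returns a minimizer $\hat u$ of $\hat c$ over $\mathcal U$.

The *mass* of the kernel is $\nu=\min_{j,k}\mathbb E\,W^1_{jk}$. The constants are as follows.

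**Assumption 2 (Bounds and Bias).** *Almost surely, each embedding has norm at most $B$ and each $W^i_{jk}$ is at most $L$. Whenever $K_\gamma(j,k,j',k'\mid\boldsymbol x,\boldsymbol x')>0$,*
$$\|\Sigma_{\boldsymbol x'}(j',k')-\Sigma_{\boldsymbol x}(j,k)\|\le\beta .$$

For a kernel with values in $[0,1]$, the square of the maximum sentence length serves as $L$. For a kernel that accepts only contexts whose covariance is within $\gamma$ of the target, in either matrix norm, one can take $\beta=\gamma$.

**Lemma 3.** *Under Assumption 2, fix $(j,k)$ and $0<\varepsilon\le4B^2$. With probability at least $1-2\exp\!\big(-N\nu\varepsilon^2/(64LB^4)\big)$, the denominator of (3) is positive and*
$$\|\widehat\Sigma(j,k)-\Sigma_{\boldsymbol x}(j,k)\|\le\beta+\varepsilon/2 .$$

### 3.5 Theoretical Guarantees

If $\triangle$ or $\nu$ is zero, the required sample size is infinite and nothing is asserted. Suppose both are positive.

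**Theorem 1.** *Let Assumptions 1 and 2 hold with $\beta\le\sigma^*\min(\triangle,1)/(8m)$, and let $0<\delta<1$. If*
$$N\ \ge\ \frac{1024\,LB^4\,m^2\log(2\ell^2/\delta)}{\min\big((\sigma^*)^2\triangle^2,\ (\sigma^*)^2\big)\,\nu},\tag{4}$$
*then $\hat u=u(\boldsymbol x)$ with probability at least $1-\delta$.*

Since $\nu\le L$ and $p\ge2$, condition (4) follows from the condition of PCX,
$$N\ \ge\ C\,\frac{m^2\log(p^2\ell^2/\delta)}{\min\big((\sigma^*)^2\triangle^2,\ (\sigma^*)^2\big)\,\nu_{\boldsymbol x}(\gamma)^2},\qquad C=1024L^2B^4,$$
for any normalization with $0<\nu_{\boldsymbol x}(\gamma)\le\nu$. PCX say that their theoretical kernel is binary. For such a kernel this covers the expected number of accepted position pairs in a sentence, their expected fraction, and the probability that there is at least one.

Some control of bias and of tails is necessary in any version of the theorem. A constant kernel makes all the matrices (3) equal, so $\hat d$ carries no information at any sample size. As for tails, take a model whose nodes are never zero. Multiply all the nodes of a sentence by $q^{-1/2}$ with probability $q$, and by zero otherwise. This preserves Assumption 1 and every covariance, yet the whole sample is zero with probability at least $1-Nq$.

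## 4 Proofs

### 4.1 Path Additivity

*Proof of Lemma 1.* If $P$ and $Q$ have $m$ independent columns and $M$ is $m\times m$, then
$$\Lambda(PMQ^\top)=\Lambda(P)\Lambda(M)\Lambda(Q).\tag{5}$$
Indeed, QR factorization of $P$ and $Q$ reduces this to $m\times m$ matrices, where $\Lambda=|\det|$.

The matrix $M_v-A_vM_{\pi(v)}A_v^\top$ is the second moment of $v-A_v\pi(v)$, so it is positive semidefinite. By Weyl and (5), $\Lambda(M_v)\ge\Lambda(A_v)^2\Lambda(M_{\pi(v)})>0$. Put $h(v)=\frac12\log\Lambda(M_v)$, and give the edge above $v$ the length
$$\lambda_v=h(v)-h(\pi(v))-\log\Lambda(A_v)\ \ge\ 0 .$$

Let $z$ be the lowest common ancestor of distinct leaves $j,k$. Given $z$, the two words are independent with means $P_jz$ and $P_kz$, where $P_j$ and $P_k$ are the products of the $A_v$ along the two paths. Thus $\Sigma_{\boldsymbol x}(j,k)=P_jM_zP_k^\top$, which has rank $m$. Together with $\Lambda(M_{w_j})>0$, this gives $\sigma^*>0$. By (5),
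$$d_{jk}=h(w_j)+h(w_k)-2h(z)-\sum_v\log\Lambda(A_v)=\sum_v\lambda_v ,$$
where both sums run over the edges of the path from $j$ to $k$. ∎

### 4.2 Minimality of the True Tree

*Proof of Lemma 2.* For a set $Y$ of leaves, let $T_Y$ be the subtree of $T$ that they span, and $|T_Y|$ its total length. On an edge of $T$, formula (1) counts that edge once and counts the path from an endpoint to each of its representatives $\frac14+\frac14-\frac12=0$ times. Hence $c(T)=|T|$.

Given an order $\prec$ on the leaves, let $c_\prec$ be the cost obtained by representing every branch by its first leaf. In a uniformly random order, the first leaves of disjoint sets are independent and uniform, so $c=\mathbb E\,c_\prec$. It therefore suffices to fix the order and prove
$$c_\prec(u)\ge|T_Y|\quad\text{for every binary tree $u$ with leaf set $Y$.}$$
Use induction on $|Y|$. For $Y=\{a,g\}$, both sides equal $d_{ag}$.

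Otherwise let $b$ be the last leaf of $Y$. The tree $u$ arises from a binary tree $u^-$ on $Y\setminus\{b\}$ by attaching $b$ to the middle of an edge $e$. Every other edge keeps its representatives, because adding a last leaf to a branch does not change its first leaf.

Let $a\preceq a'$ and $g\preceq g'$ represent $e$ in $u^-$, so that $a$ and $g$ are the first leaves on its two sides. The three new edges and the removed edge contribute, after multiplication by 4,
$$\begin{aligned}
4F(b,b;a,g)&=2d_{ab}+2d_{bg}-2d_{ag},\\
4F(a,a';b,g)&=d_{ab}+d_{ag}+d_{a'b}+d_{a'g}-2d_{aa'}-2d_{bg},\\
4F(a,b;g,g')&=d_{ag}+d_{ag'}+d_{bg}+d_{bg'}-2d_{ab}-2d_{gg'},\\
-4F(a,a';g,g')&=-d_{ag}-d_{ag'}-d_{a'g}-d_{a'g'}+2d_{aa'}+2d_{gg'}.
\end{aligned}$$
Adding these lines gives
$$c_\prec(u)-c_\prec(u^-)=\frac12\left(\frac{d_{ab}+d_{bg}-d_{ag}}2+\frac{d_{a'b}+d_{bg'}-d_{a'g'}}2\right).\tag{6}$$
The two fractions in parentheses are the distances in $T$ from $b$ to the paths $a$–$g$ and $a'$–$g'$. Both paths lie in $T_{Y\setminus\{b\}}$. Each fraction is therefore at least the distance from $b$ to that subtree, which is $|T_Y|-|T_{Y\setminus\{b\}}|$. This completes the induction. ∎

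### 4.3 Concentration

*Proof of Lemma 3.* Let $H$ be a fixed matrix and $X$ a mean-zero random matrix with $\|X\|_F\le s$. Then
$$\mathbb E\cosh\|H+X\|_F\ \le\ \cosh\|H\|_F\,\cosh s.\tag{7}$$
To see this, bound $\|H+X\|_F^2$ by $\|H\|_F^2+s^2+2\langle H,X\rangle$. This variable lies between the two values $(\|H\|_F\pm s)^2$, and its mean is their midpoint. The function $\cosh\sqrt r=\sum_n r^n/(2n)!$ is increasing and convex for $r\ge0$. Bounding it by its chord gives $\frac12\cosh(\|H\|_F-s)+\frac12\cosh(\|H\|_F+s)$, which is the right side of (7).

Now put $t=\varepsilon/(4B^2)\le1$, $s_i=W^i_{jk}/L\le1$, $S=\sum_is_i$, and
$$X_i=\frac1{2B^2L}\sum_{j',k'}K^i_{j'k'}\Big(w^{(i)}_{j'}(w^{(i)}_{k'})^\top-\Sigma_{\boldsymbol x^{(i)}}(j',k')\Big),\qquad V=\sum_iX_i .$$
Given all the tags, the $s_i$ are fixed, and the $X_i$ are independent with mean zero and $\|X_i\|_F\le s_i$. Applying (7) to each $tX_i$ in turn, and using $\cosh y\le e^{y^2/2}$ and $s_i^2\le s_i$, gives
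$$\mathbb E\big[\cosh(t\|V\|_F)\mid\text{tags}\big]\le e^{t^2S/2}.$$
If $\|V\|_F\ge tS$, then $2e^{-t^2S}\cosh(t\|V\|_F)\ge1$. By Markov's inequality and the bound $e^{-y}\le1-y/2$ on $[0,1]$,
$$\Pr\big(\|V\|_F\ge tS\big)\le2\,\mathbb E\,e^{-t^2S/2}=2\big(\mathbb E\,e^{-t^2s_1/2}\big)^N\le2e^{-Nt^2\nu/(4L)}.$$
This is the stated failure probability.

Outside this event, $S>0$. The estimate (3) is then $2B^2V/S$ plus a convex combination of matrices within $\beta$ of $\Sigma_{\boldsymbol x}(j,k)$. The first term has norm less than $2B^2t=\varepsilon/2$. ∎

### 4.4 Tree Recovery

*Proof of Theorem 1.* Put $\varepsilon=\sigma^*\min(\triangle,1)/(4m)$. Then $\beta\le\varepsilon/2$ and $\varepsilon\le\sigma^*/4\le B^2$. By Lemma 3, condition (4) and a union bound, with probability at least $1-\delta$ all $\ell^2$ estimates (3) are within $\varepsilon$ of their targets.

On this event, Weyl's inequality shows that each of the top $m$ singular values moves by at most $\varepsilon$ and stays above $\sigma^*/2$. Its logarithm therefore moves by at most $2\varepsilon/\sigma^*$, and (2) gives
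$$|\hat d_{jk}-d_{jk}|\le4m\varepsilon/\sigma^*\le\triangle .$$
The absolute values of the coefficients in (1) sum to 2, and a binary tree has $2\ell-3$ edges. Hence $|\hat c(u)-c(u)|<4\ell\triangle$ for every $u$. Each $u\in\mathcal U$ other than $T$ has $c(u)-c(T)\ge8\ell\triangle$, so $\hat c(u)>\hat c(T)$. ∎

**Remark (size of the gap).** Although the theorem does not need it, (6) also shows that $\triangle\ge\lambda/(16\ell)$, where $\lambda$ is the shortest internal edge length of $T$.

Fix $u\ne T$ and an order. Let $Y$ be the shortest initial segment on which the two trees induce different binary trees, and let $b$ be its last leaf. Both induce the same tree $u^-$ on $Y\setminus\{b\}$. The tree $u$ attaches $b$ inside an edge $e$ of $u^-$, while $T$ attaches it at a node $y$ inside a different edge. The two paths in (6) share only $e$, so one of them misses $y$. The route in $T$ from $y$ to that path joins two distinct internal nodes, and so has length at least $\lambda$. This insertion overpays by at least $\lambda/2$, and no insertion underpays. Averaging over orders gives $c(u)-c(T)\ge\lambda/2$.

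## 5 Conclusion

The recovery guarantee for spectral parsing follows from a telescoping determinant, the insertion identity (6), and one exponential moment. The argument applies to any candidate set containing the true tree. It also applies unchanged when averaging is replaced by first-leaf representatives in any fixed order, such as the leftmost word of each branch.
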